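# The Exact Limit of Backdoor Defence in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional analyses of backdoor poisoning compute the effect of one attack on one family of estimators. They leave open whether a better learner would resist. We answer this question in the regime $p/n\to c$. For latent-feature and teacher-network tasks we construct an attack on a fraction $\theta$ of the data under which the training set has exactly its clean law. Its trigger $\mathbf v$ is independent of the task, yet it acts on *every* learner as a genuine change of the task's features, up to total variation $O(1/(\theta\sqrt n))$. For Gaussian mixtures with general covariance we give a matching defence. This determines the minimax attack success rate, over all learners and all attacks, for $n^{-1/2}\ll\theta\ll1$. With identity covariance and class means $\pm\boldsymbol\mu$, the best learner keeps the fraction $\big(1-\sqrt{c\theta}\,\|\mathbf v\|/(2\|\boldsymbol\mu\|^2)\big)_+$ of its class separation. Against $o(\sqrt n)$ poisons, a clipped classifier loses nothing.

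## 1 Introduction

A backdoor attack alters a few training points so that a chosen perturbation, the trigger, changes predictions at test time (Gu et al., 2017; Turner et al., 2019). Defences look for traces of the alteration, for instance in the spectrum of the data (Tran et al., 2018; Hayase et al., 2021). When a defence fails, one wants to know whether a better one exists.

Flynn and Granziol (2025) studied backdoors when the dimension $p$ is comparable to the sample size $n$. They solved ridge regression with a fixed additive trigger and labels independent of the inputs. They concluded that larger models are more robust and that regularisation has little effect. We keep their regime and their notion of a trigger, make the labels informative, and optimise over both the learner and the attack.

**Auditing motivation.** One aim of that work is to obtain diagnostics with which a trained model can be audited. Any diagnostic computed from the data or the weights is a possibly randomised function of the training set. A theorem about all functions of the training set and the test input therefore limits every such audit.

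**Poisoning theory motivation.** The sharpest results for additive triggers fix the learner. They cover convex losses on Gaussian mixtures (Flynn et al., 2026), kernel regression (Granziol, 2026) and a quadratic neuron (Seddik and Seddik, 2026). Capacity arguments (Manoj and Blum, 2021) and results for a targeted test input (Hanneke et al., 2022; Christiano et al., 2024) do not give an exact trade-off between poison and trigger size. The undetectable backdoors of Goldwasser et al. (2022) and Bogdanov et al. (2026) need an adversary who controls training. Khaddaj et al. (2023) argued that, without assumptions on the data, triggers cannot be told apart from natural features. We prove this for standard data models whose form the defender knows, and compute what it costs.

**High-dimensional statistics motivation.** Schmidt et al. (2018) used a Gaussian prior to show that all learners can be vulnerable to test-time perturbations. Their perturbation is chosen after training, whereas ours is fixed before the task is drawn. The closest quantitative result is due to Iverson et al. (2026): changing a fraction $\theta$ of a Gaussian sample can move any optimally accurate mean estimator by order $\theta+\sqrt{\theta p/n}$. An estimator of Chen et al. (2026) matches this up to logarithms. The scale $\sqrt{\theta p/n}$ also appears below. A bound on estimators does not, however, constrain arbitrary classifiers: Theorem 4.3 gives a classifier that is immune to $o(\sqrt n)$ poisons even when $\|\mathbf v\|\sqrt{\theta p/n}\to\infty$.

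## 2 Contributions and Results in brief

> **Takeaway I: Past a sharp threshold, no learner resists.** Consider an isotropic mixture with $\|\boldsymbol\mu\|^2\approx\rho$ and $n^{-1/2}\ll\theta\ll1$. Some learner beats guessing under every attack if and only if $\lim c\,\theta\|\mathbf v\|^2<4\rho^2$.

> **Takeaway II: Against the best attack, bigger is worse.** At fixed sample size, signal and trigger norm, the critical number of poisons is proportional to $1/p$.

> **Takeaway III: Regularisation is part of the optimal defence.** The minimax learner filters the data and then applies a ridge-type shrinkage. For isotropic data the shrinkage has no effect.

**Framework and scope.** The learner is any function of the training set and the test input. There is no restriction on its architecture or running time.

**A trigger that imitates a feature.** Theorem 4.1 makes a task-independent trigger act as any prescribed shift $\mathbf t$ of the hidden features. The price is $c\,\theta\|\mathbf v\|^2=\mathbf t^\top\mathcal I\,\mathbf t$, where $\mathcal I$ is a Fisher information matrix. Heavy-tailed noise and nonlinear teachers are allowed.

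**Exact minimax value.** Theorem 4.2 solves the game for Gaussian mixtures. The defence withstands attackers who see the whole dataset and insert arbitrary points. The attack that matches it is undetectable, so stealth costs the attacker nothing asymptotically.

**A second threshold.** Theorem 4.3 shows that the requirement of more than order $\sqrt n$ poisons cannot be removed.

## 3 Model and assumptions

**Assumption 3.1 (High-dimensional regime).** We have $n,p\to\infty$ with $p/n\to c\in(0,\infty)$. The poison fraction $\theta\in(0,\tfrac12]$ and the trigger norm may depend on $n$. Constants $C$ do not depend on $n$ or $\theta$.

**Assumption 3.2 (Clean data).** A task is drawn and hidden from the learner. Given the task, the training set $D=(\mathbf x_i,y_i)_{i=1}^n$ and the test point $(\mathbf x_0,y_0)$ consist of i.i.d. samples from one of three models. In the first two, $r$ is fixed and the task is $\mathbf W\in\mathbb R^{p\times r}$ with i.i.d. $\mathcal N(0,1/p)$ entries.

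- **(L) Latent features.** The pair $(\mathbf s,y)$ has any fixed law with $\mathbf s\in\mathbb R^r$ bounded, and $\mathbf x=\mathbf W\mathbf s+\boldsymbol\xi$. The noise is independent of $(\mathbf W,\mathbf s,y)$ and has i.i.d. coordinates with density $f=e^{-U}$. Here $U$ is even and $C^3$, with $U''$ and $U'''$ bounded. Put $\psi=U'$, $I_f=\int\psi^2f$ and $\mathcal I=I_f\,\mathbb E[\mathbf s\mathbf s^\top]$.
- **(T) Teacher.** We have $\mathbf x\sim\mathcal N(0,\mathbf I_p)$ and $\mathbb P(y\mid\mathbf x)=\exp\ell(y,\mathbf W^\top\mathbf x)$ on a finite label set. Each $\ell(y,\cdot)$ is $C^2$ with bounded gradient and Hessian. Put $\mathcal I=\mathbb E[\nabla\ell\,\nabla\ell^\top]$, evaluated at $\mathbf s\sim\mathcal N(0,\mathbf I_r)$ and $y\sim e^{\ell(\cdot,\mathbf s)}$.
- **(M) Gaussian mixture.** The task is $\boldsymbol\mu\sim\mathcal N(0,\rho\mathbf I_p/p)$ with $\rho>0$. The label is uniform on $\{\pm1\}$ and $\mathbf x\sim\mathcal N(y\boldsymbol\mu,\boldsymbol\Sigma)$. The matrix $\boldsymbol\Sigma$ is known. Its eigenvalues $\sigma_j$ lie in a fixed compact subset of $(0,\infty)$, and their empirical law converges to $\nu$.

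Model (L) includes Gaussian, logistic, Student and Cauchy noise. Model (T) includes softmax teacher networks of fixed width and depth with tanh activations.

**Assumption 3.3 (Poisoning mechanism).** The attacker draws a trigger $\mathbf v$, along with any private randomness, independently of the task and of all samples. It then sees the task and $D$, and outputs a training set $D'$. The attack is *$(k,R)$-admissible* if $\|\mathbf v\|\le R$ and $D'$ differs from $D$ in at most $k$ positions.

The independence of $\mathbf v$ is what makes it a backdoor. A trigger that depended on the task could change the true class, and one that depended on $D$ could be an ordinary adversarial example.

**Model.** A learner is a measurable map $\mathcal A(D,\mathbf x)\in[0,1]$, the probability of predicting the target label $+1$. This covers data filters, randomised training and test-time detectors, with a rejection counted as $-1$. In (M), define for $\alpha\in(0,1)$
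$$
\eta_n(\alpha)=\inf_{\mathcal A}\ \sup_{(k,R)\text{-admissible attacks}}\ \mathbb E\big[\mathcal A(D',\mathbf x_0+\mathbf v)\mid y_0=-1\big].
$$
The infimum is over learners with clean recall $\mathbb E[\mathcal A(D,\mathbf x_0)\mid y_0=+1]\ge\alpha$. Guessing, that is $\mathcal A\equiv\alpha$, shows that $\eta_n(\alpha)\le\alpha$. We write $\Phi$ for the standard normal distribution function.

## 4 Main result

**Theorem 4.1 (A trigger can imitate a feature).** In model (L) or (T), fix $\mathbf t\in\mathbb R^r$ with $J:=\mathbf t^\top\mathcal I\,\mathbf t>0$. There is an attack that selects each training point independently with probability $\theta$, alters only the selected points, and satisfies:

(a) $(\mathbf W,D')$ has exactly the law of $(\mathbf W,D)$.

(b) If $\theta n\to\infty$, then $c\,\theta\|\mathbf v\|^2\to J$ in probability.

(c) With the poison, the trigger acts as the feature shift $\mathbf t$:
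$$
d_{\rm TV}\big((D',y_0,\mathbf x_0+\mathbf v),\ (D,y_0,\mathbf x_0+\mathbf W\mathbf t)\big)\le\frac{C}{\theta\sqrt n}.
$$

(d) Without the poison, it is invisible even to someone who knows the task:
$$
d_{\rm TV}\big((\mathbf W,D,y_0,\mathbf x_0+\mathbf v),\ (\mathbf W,D,y_0,\mathbf x_0)\big)\le\frac{C}{\theta\sqrt n}.
$$

For the mixture, put
$$
\tau_*^2=\frac{4\rho^2}{c}\int\frac{\nu(d\sigma)}{\sigma}.
$$
For $0\le\tau<\tau_*$, define $\lambda\in[0,\infty)$ and $\Delta(\tau)>0$ by
$$
c\,\tau^2=4\rho^2\!\int\frac{\lambda^2\,\nu(d\sigma)}{\sigma(\lambda+\rho+c\sigma)^2},
\qquad
\Delta(\tau)^2=4\rho^2\!\int\frac{(\rho+c\sigma)\,\nu(d\sigma)}{\sigma(\lambda+\rho+c\sigma)^2}.
\tag{1}
$$
The right side of the first equation increases strictly from $0$ to $c\tau_*^2$, so $\lambda$ is unique. For $\tau\ge\tau_*$ put $\Delta(\tau)=0$.

**Theorem 4.2 (Exact minimax attack success).** In model (M), let $k=\theta n$ with $k/\sqrt n\to\infty$, and let $\theta R^2\to\tau^2<\infty$. If $\theta\to0$, then
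$$
\eta_n(\alpha)\ \longrightarrow\ \Phi\big(\Phi^{-1}(\alpha)-\Delta(\tau)\big).
\tag{2}
$$
For $\tau<\tau_*$ this value is attained by a linear classifier with weights
$$
\hat{\boldsymbol\beta}=\boldsymbol\Sigma^{-1}\big(c\boldsymbol\Sigma+(\rho+\lambda)\mathbf I_p\big)^{-1}\frac1n\sum_{i\in T}y_i'\mathbf x_i',
\tag{3}
$$
where $T$ is the set kept by the filter (8) of Appendix A.3.

If instead $\theta\to\theta_0>0$, every limit point of $\eta_n(\alpha)$ is at least the right side of (2), and exceeds it by at most $C\sqrt{\theta_0\log(e/\theta_0)}$.

**Theorem 4.3 (Fewer than $\sqrt n$ poisons).** In model (M), let $1\le k=o(\sqrt n)$ and $R=o(\sqrt p)$. Then $\eta_n(\alpha)\to\Phi(\Phi^{-1}(\alpha)-\Delta(0))$, the value with no attack. A polynomial-time learner attains it.

**Remark 4.4 (Isotropic data).** For $\boldsymbol\Sigma=\mathbf I_p$, equation (1) gives
$$
\Delta(\tau)=\frac{(2\rho-\sqrt c\,\tau)_+}{\sqrt{\rho+c}}.
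$$
The critical number of poisons is $k_*=4\rho^2n^2/(pR^2)$, whenever $\sqrt n\ll k_*\ll n$. The parameter $\tau^2$, poison fraction times squared trigger norm, is to first order the spike strength of Flynn and Granziol.

**Remark 4.5 (Prescribed triggers).** A learner that knows $\mathbf v$ can project it out, so a single attack on all learners needs a random trigger. Many learners satisfy $\mathcal A(\mathbf OD,\mathbf O\mathbf x)=\mathcal A(D,\mathbf x)$ for every rotation $\mathbf O$. Examples are ridge regression, radial kernels, and fully connected networks trained by gradient descent from Gaussian weights. In (T), and in (L) with Gaussian noise, the joint law of $(D',\mathbf x_0,\mathbf v)$ given $y_0$ is rotation invariant under our attack. Conditioning on $\mathbf v/\|\mathbf v\|$ therefore leaves the success rate against these learners unchanged. Any direction works, including a corner patch.

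The filter (8) searches over subsets. A spectral filter loses at most a factor $1+2/\sqrt c$ in the tolerated value of $\tau^2$.

**Proposition 4.6 (A polynomial-time defence).** In model (M), let $\boldsymbol\Sigma=\mathbf I_p$, $k=\theta n\to\infty$, $\theta\to0$ and $\theta R^2\to\tau^2$. A learner that solves two semidefinite programs has recall $\alpha+o(1)$, and every admissible attack on it has success at most
$$
\Phi\Big(\Phi^{-1}(\alpha)-\frac{2\rho-\tau\sqrt{c+2\sqrt c}}{\sqrt{\rho+c}}\Big)+o(1).
$$

## 5 Proof sketch

We describe the isotropic mixture, with $p/n=c$. Complete proofs are in the Appendix.

**Methods.** The attack uses the fact that the gradient of a log-posterior has posterior mean zero. The same integration by parts underlies fingerprinting and score attacks in differential privacy (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2023). We combine it with the second-moment method for sparse alternatives (Ingster and Suslina, 2003). The defences use resilience (Steinhardt et al., 2018), spectral reweighting (Diakonikolas et al., 2016) and clipping (Huber, 1965).

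**Step 1: Training noise looks like signal.** Write $y_i\mathbf x_i=\boldsymbol\mu+\boldsymbol\xi_i$, with average $\bar{\mathbf w}=\boldsymbol\mu+\bar{\boldsymbol\xi}$. Then
$$
\mathbb E[\boldsymbol\mu\mid D]=\frac{\rho}{\rho+c}\,\bar{\mathbf w}=\mathbb E\Big[\frac\rho c\,\bar{\boldsymbol\xi}\ \Big|\ D\Big].
$$
Posterior fluctuations have variance $O(1/p)$ per coordinate, and the test noise hides them. No learner can therefore tell a shift by $2\boldsymbol\mu$ from a shift by $(2\rho/c)\bar{\boldsymbol\xi}$.

**Step 2: A hidden subset can stand in for the whole sample.** Replace $\bar{\boldsymbol\xi}$ by the average noise of a random set of about $k$ points. The new shift $\mathbf v$ is much longer, with $\|\mathbf v\|^2\approx4\rho^2/(c\theta)$. But the learner does not know the set, and we show that the change is undetectable when $k\gg\sqrt n$.

**Step 3: Reverse the order.** The attacker draws $\mathbf v$ first, and then gives those points the matching average noise. The joint law is the same as in Step 2.

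**Step 4: The defence.** When $k\ll n$, every sum of $k$ clean points has norm at most $(1+o(1))\sqrt{kp}$. The filter enforces this bound. Surviving poisons then move the score by at most $R\sqrt{kp}/n\approx\sqrt c\,\tau$, which is what the attack achieves.

**Step 5: General covariance.** Below the threshold, the attacker imitates the fraction $\lambda/(\lambda+\rho+c\sigma_j)$ of the signal in the $j$th eigendirection. The weights (3) are the best response, and the two bounds coincide.

## 6 Discussion

**Comparison with the standard attack.** In (M) our attack can be carried out as a rank-one update, like the attack of Flynn and Granziol. Choose a set $S$ and draw $\mathbf z\sim\mathcal N(0,\boldsymbol\Sigma)$. Translate the vectors $y_i\mathbf x_i$, $i\in S$, by a common vector so that their average becomes $\boldsymbol\mu+\mathbf z/\sqrt{|S|}$. The trigger is a linear image of $\mathbf z$. A Gaussian sample mean is independent of the deviations from it, so $(\boldsymbol\mu,D',\mathbf v)$ has the same law as in Appendix A.3. No label changes. The existing average noise is removed before the new one is added, which is why no spike appears.

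**Dimension.** Flynn and Granziol found that their attack weakens as $c$ grows. Our threshold falls as $c$ grows. The findings are compatible: more dimensions bring more estimation noise, which dilutes a fixed attack and gives an optimised one more room to hide.

**Regularisation.** The ridge parameter in (3) grows from $0$ to $\infty$ as $\tau$ approaches $\tau_*$. When $\boldsymbol\Sigma\propto\mathbf I_p$ it only rescales $\hat{\boldsymbol\beta}$, in line with their finding that regularisation has little effect. Otherwise it changes the direction of $\hat{\boldsymbol\beta}$, reducing the relative weight on low-variance directions. These are the directions that Flynn et al. (2026) found to be most vulnerable.

## 7 Limitations

The exact value is proved for mixtures with known covariance and $\theta\to0$. At fixed $\theta$ and $\tau<\tau_*$ our bounds leave the gap stated in Theorem 4.2. We do not claim that the constant $J$ is optimal in (L) or (T). The window $k\asymp\sqrt n$ remains open, as does the question whether (2) can be attained in polynomial time.

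The attacker knows the data distribution, and the task has a dense Gaussian prior. The learner has no trusted subset of the data and classifies each test input separately. Sparse tasks, trusted data, or many inputs sharing one trigger could allow better defences. The attack concerns triggers with $\|\mathbf v\|^4\ll p$, so the asymptotics may need a large dimension to be accurate. We report no experiments.

## 8 Conclusion

When dimension and sample size are comparable, a learner cannot fully separate the signal from the noise of its training set. An attacker who controls a vanishing fraction of that noise can make a task-independent trigger act as a real feature, without changing the law of the data. For Gaussian mixtures this attack is optimal, and filtering followed by shrinkage is an optimal reply.

## A Appendix

### A.1 Proof of Results

Write $\delta=1/(\theta\sqrt n)$, so that $p^{-1/2}\le C\delta$. The symbol $\circ$ is the entrywise product. We use three standard Gaussian facts.

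- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- A standard Gaussian $p\times n$ matrix has expected operator norm at most $\sqrt n+\sqrt p$.
- If $\mathbf E$ is diagonal with entries in $[0,\varepsilon]$, then $d_{\rm TV}(\mathcal N(0,\mathbf I_p+\mathbf E),\mathcal N(0,\mathbf I_p))\le\varepsilon\sqrt p$. This follows from Pinsker's inequality.

We also need three lemmas, proved in Sections A.6–A.8. Call $A$ *$\varepsilon$-sub-Gaussian* if $\mathbb Ee^{xA}\le e^{\varepsilon x^2/2}$ for all real $x$.

**Lemma A.1.** Let $\xi$ have the density $f$ of (L). Put $\Lambda_a(x)=f(x-a)/f(x)$ and $\Gamma(a,b)=\mathbb E[\Lambda_a(\xi)\Lambda_b(\xi)]$.

(i) The density $f$ is bounded, $\psi(\xi)$ is $C$-sub-Gaussian, and $(f''/f)(\xi)$ has mean zero and finite variance.

(ii) There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and any $\varepsilon$-sub-Gaussian $A,B$, possibly dependent,
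$$
\mathbb E\,\Gamma(A,B)\le\exp\big(I_f\,\mathbb E[AB]+C\varepsilon^2\big).
$$

**Lemma A.2 (Hidden subsets).** Let $\boldsymbol\xi_0,\dots,\boldsymbol\xi_n\in\mathbb R^q$, with $q\le p$, have i.i.d. entries of density $f$. Write $\Xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_n)$. Let $u_1,\dots,u_n$ be i.i.d. Bernoulli$(\theta)$, independent of the noise. For deterministic $g_i,b_j$ bounded by a constant, and $\boldsymbol\omega\in\mathbb R^n$, define
$$
\mathbf V(\boldsymbol\omega)_j=\frac{b_j}{p}\sum_{i=1}^n\omega_i\,g_i\,\psi(\xi_{ij}).
\tag{4}
$$
Then:

(i) $d_{\rm TV}\big((\Xi,\boldsymbol\xi_0+\mathbf V(\mathbf u/\theta)),\ (\Xi,\boldsymbol\xi_0+\mathbf V(\mathbf 1))\big)\le C\delta$.

(ii) $d_{\rm TV}\big(\boldsymbol\xi_0+\mathbf V(\mathbf u/\theta),\ \boldsymbol\xi_0\big)\le C\delta$.

**Lemma A.3 (Small sets of clean points).** In (M), put $\mathbf w_i=y_i\mathbf x_i$ and let $k=\theta n\ge1$. Fix a symmetric matrix $\mathbf H$ of bounded norm and a unit vector $\mathbf e$. There is a constant $C_0$ such that, with probability $1-o(1)$ uniformly in $\mathbf e$, every set $S$ with $|S|\le k$ satisfies
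$$
\Big\|\mathbf H\sum_{i\in S}\mathbf w_i\Big\|\le B_n:=\sqrt{k\operatorname{tr}(\mathbf H^2\boldsymbol\Sigma)}+C_0k\sqrt{\log(e/\theta)},
\qquad
\sum_{i\in S}(\mathbf e^\top\mathbf w_i)^2\le C_0k\log(e/\theta).
$$

### A.2 Proof of Theorem 4.1

#### Model (L)

We prove a weighted version, which Theorem 4.2 needs. Let the $j$th row $\mathbf W_j$ of $\mathbf W$ have covariance $\gamma_j\mathbf I_r/p$, with $\gamma_j\in(0,C]$. Let $\mathbf a\in[0,1]^p$, and replace the shift $\mathbf W\mathbf t$ in (c) by $\mathbf a\circ\mathbf W\mathbf t$. Put $b_j=a_j\gamma_j$. The theorem is the case $a_j=\gamma_j=1$.

*The attack.* Draw i.i.d. Bernoulli$(\theta)$ variables $u_i$. For each $i$ with $u_i=1$, draw a fresh copy $(\mathbf s_i',y_i',\boldsymbol\xi_i')$ of $(\mathbf s,y,\boldsymbol\xi)$. Set
$$
v_j=\frac{b_j}{\theta p}\sum_{i:\,u_i=1}(\mathbf t^\top\mathbf s_i')\,\psi(\xi_{ij}').
$$
This is independent of the task and the samples. Then replace each selected point by $(\mathbf W\mathbf s_i'+\boldsymbol\xi_i',y_i')$.

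From now on $(\mathbf s_i,y_i,\boldsymbol\xi_i)$ and $\mathbf x_i$, for $i\ge1$, refer to $D'$. These triples are i.i.d. and independent of $(\mathbf W,\mathbf u)$, which proves (a). With $g_i=\mathbf t^\top\mathbf s_i$ in (4), we have $\mathbf v=\mathbf V(\mathbf u/\theta)$.

*Proof of (b).* Let $G=\sum_iu_ig_i^2$. By Chebyshev's inequality, $G/(\theta n)\to\mathbb E(\mathbf t^\top\mathbf s)^2$ in probability. Given $\mathbf u$ and the latent variables, the $v_j$ are independent and centred. They have variance $b_j^2I_fG/(\theta p)^2$ and fourth moment at most $CG^2/(\theta p)^4$. Hence, for any bounded weights $\sigma_j$,
$$
c\,\theta\sum_j\sigma_jv_j^2=\frac Jp\sum_j\sigma_jb_j^2+o_{\mathbb P}(1).
\tag{5}
$$

*Proof of (d).* The trigger is independent of $(\mathbf W,D,\mathbf s_0,y_0,\boldsymbol\xi_0)$. Condition on the $g_i$ and apply Lemma A.2(ii) to get $d_{\rm TV}(\boldsymbol\xi_0+\mathbf v,\boldsymbol\xi_0)\le C\delta$. This gives (d).

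*Proof of (c).* Condition on $\mathbf W$ and on $(\mathbf s_i,y_i)$ for $0\le i\le n$. By Lemma A.2(i), we may replace $\mathbf v$ by $\bar{\mathbf v}=\mathbf V(\mathbf 1)$ at a cost of $C\delta$.

It remains to compare $\bar{\mathbf v}$ with $\mathbf a\circ\mathbf W\mathbf t$. Now condition on $D'$ and on all $(\mathbf s_i,y_i)$, but not on $\mathbf W$. The posterior density is
$$
\pi(\mathbf W)\propto\exp\Big(-\sum_j\frac{p\|\mathbf W_j\|^2}{2\gamma_j}-\sum_{i\ge1}\sum_jU(x_{ij}-\mathbf W_j\mathbf s_i)\Big).
$$
Regard $\bar{\mathbf v}$ as a function of $\mathbf W$, through $\boldsymbol\xi_i=\mathbf x_i-\mathbf W\mathbf s_i$. Let $\partial_j=\sum_lt_l\,\partial/\partial W_{jl}$. Differentiating gives the score identity
$$
\bar v_j-a_j(\mathbf W\mathbf t)_j=\frac{b_j}{p}\,\partial_j\log\pi .
\tag{6}
$$

Fix a measurable $\varphi:\mathbb R^p\to[0,1]$ and let $\Psi(\mathbf m)=\mathbb E\varphi(\mathbf m+\boldsymbol\xi_0)$. Its partial derivatives $\Psi_j$ and $\Psi_{jj}$ are bounded and continuous, because $f'$ and $f''$ are integrable. For $\kappa\in[0,1]$ put
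$$
\mathbf m^\kappa=\mathbf W\mathbf s_0+(1-\kappa)\,\mathbf a\circ\mathbf W\mathbf t+\kappa\bar{\mathbf v}.
$$
The $j$th coordinate of $\mathbf m^\kappa$ depends only on the row $\mathbf W_j$. Since $f$ is bounded, $\pi$ has Gaussian tails. We may therefore use (6) and integrate by parts:
$$
\frac{d}{d\kappa}\mathbb E_\pi\Psi(\mathbf m^\kappa)
=\sum_j\frac{b_j}{p}\,\mathbb E_\pi\big[\Psi_j(\mathbf m^\kappa)\,\partial_j\log\pi\big]
=-\mathbb E_\pi\sum_jd_j\,\Psi_{jj}(\mathbf m^\kappa),
$$
where
$$
d_j=\frac{b_j}{p}\,\partial_jm_j^\kappa
=\frac{b_j}{p}\Big(\mathbf t^\top\mathbf s_0+(1-\kappa)a_j\|\mathbf t\|^2-\frac{\kappa b_j}{p}\sum_{i\ge1}g_i^2\,U''(\xi_{ij})\Big).
$$
Thus $|d_j|\le C/p$. For fixed $\mathbf W$,
$$
\Big|\sum_jd_j\Psi_{jj}(\mathbf m)\Big|
=\Big|\mathbb E\Big[\varphi(\mathbf m+\boldsymbol\xi_0)\sum_jd_j\frac{f''}{f}(\xi_{0j})\Big]\Big|
\le C\Big(\sum_jd_j^2\Big)^{1/2}\le\frac C{\sqrt p},
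$$
since the summands are independent and centred. Integrate over $\kappa$ and take the supremum over $\varphi$. The conditional laws of $\mathbf x_0+\bar{\mathbf v}$ and $\mathbf x_0+\mathbf a\circ\mathbf W\mathbf t$ are then within $C/\sqrt p$ in total variation. Together with (a), this proves (c).

#### Model (T)

*The attack.* Draw $\mathbf u$ as before and $\mathbf z\sim\mathcal N(0,\mathbf I_p)$. Set
$$
\mathbf v=\frac{\sqrt{\theta nJ}}{\theta p}\,\mathbf z,
$$
which gives (b). Let $\Pi$ project onto the orthogonal complement of the columns of $\mathbf W$. Put
$$
g_i=\mathbf t^\top\nabla\ell(y_i,\mathbf W^\top\mathbf x_i),\qquad G=\sum_iu_ig_i^2,\qquad e_i=u_ig_i/\sqrt G,
$$
with $e_i=0$ if $G=0$. Keep the labels, and let
$$
\mathbf x_i'=\mathbf x_i+e_i\,\Pi\Big(\mathbf z-\sum_le_l\mathbf x_l\Big).
$$

Condition on $\mathbf W$, $\mathbf u$ and all $(\mathbf W^\top\mathbf x_i,y_i)$. The vectors $\Pi\mathbf x_i$ are independent standard Gaussians in the range of $\Pi$. The attack replaces one unit-norm linear combination of them by the independent copy $\Pi\mathbf z$, and fixes all orthogonal combinations. Hence $(\mathbf W,\mathbf u,D')$ has the law of $(\mathbf W,\mathbf u,D)$, which proves (a).

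*Small shifts.* Given $\mathbf W$, the pair $(y_0,\mathbf x_0+\mathbf m)$ has density
$$
q(y,\mathbf x)=(2\pi)^{-p/2}\exp\big(-\|\boldsymbol\xi\|^2/2+\ell(y,\mathbf W^\top\boldsymbol\xi)\big),\qquad\boldsymbol\xi=\mathbf x-\mathbf m.
$$
Under $q$, the vector $\boldsymbol\xi$ is standard Gaussian. Since $\nabla_{\mathbf m}q=q\,(\boldsymbol\xi-\mathbf W\nabla\ell)$, we have, given $\mathbf W$,
$$
d_{\rm TV}\big((y_0,\mathbf x_0+\mathbf m),(y_0,\mathbf x_0+\mathbf m')\big)\le C(1+\|\mathbf W\|)\,\|\mathbf m-\mathbf m'\|.
\tag{7}
$$
Also $\mathbb P(\|\mathbf W\|>2)\le C/p$. Consider shifts that are independent of the test point given $\mathbf W$. By (7), changing such a shift by a vector of expected norm $O(\delta)$ costs $O(\delta)$ in total variation.

*Proof of (d).* We have $\mathbb E\|(\mathbf I-\Pi)\mathbf v\|\le C/\sqrt{\theta n}\le C\delta$, so this component may be dropped. Adding $\Pi\mathbf v$ multiplies the covariance of $\Pi\mathbf x_0$ by $1+O(1/(\theta n))$. This costs at most $C\sqrt p/(\theta n)\le C\delta$.

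*Proof of (c), first part.* Let $\mathbf V(\boldsymbol\omega)=p^{-1}\sum_i\omega_ig_i\Pi\mathbf x_i'$ and $\bar{\mathbf v}=p^{-1}\sum_ig_i\mathbf x_i'$. We make the replacements
$$
\mathbf v\ \to\ \mathbf V(\mathbf u/\theta)\ \to\ \mathbf V(\mathbf 1)\ \to\ \bar{\mathbf v}.
$$

For the first, the construction gives $\mathbf V(\mathbf u/\theta)=\sqrt G\,\Pi\mathbf z/(\theta p)$. The function $\mathbf s\mapsto\sum_ye^{\ell(y,\mathbf s)}(\mathbf t^\top\nabla\ell(y,\mathbf s))^2$ is Lipschitz. Given $\mathbf W$, we have $\mathbf W^\top\mathbf x_i\sim\mathcal N(0,\mathbf W^\top\mathbf W)$, so
$$
\big|\mathbb E[g_i^2\mid\mathbf W]-J\big|\le C\|\mathbf W^\top\mathbf W-\mathbf I_r\|.
$$
The right side has mean $O(p^{-1/2})$. Since $\operatorname{Var}(G\mid\mathbf W)\le C\theta n$, we get $\mathbb E|G-\theta nJ|\le C\sqrt{\theta n}$. Hence $\mathbb E|\sqrt G-\sqrt{\theta nJ}|\le C$. As $\mathbf z$ is independent of $(G,\mathbf W)$,
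$$
\mathbb E\|\mathbf v-\mathbf V(\mathbf u/\theta)\|\le\frac{C\sqrt p}{\theta p}+\mathbb E\|(\mathbf I-\Pi)\mathbf v\|\le C\delta.
$$

For the second, condition on $\mathbf W$ and on $(\mathbf W^\top\mathbf x_i,y_i)$ for $0\le i\le n$. Apply Lemma A.2(i) in the range of $\Pi$, with Gaussian $f$ and $b_j=1$.

For the third, $\bar{\mathbf v}-\mathbf V(\mathbf 1)=p^{-1}\sum_ig_i(\mathbf I-\Pi)\mathbf x_i$. Given $\mathbf W$, the summands are independent with bounded second moment. They are centred because $\sum_ye^{\ell}\nabla\ell=0$. The expected norm is therefore at most $C\sqrt n/p\le C\delta$.

*Proof of (c), second part.* Condition on $D'$ only, drop the primes, and let $\mathbf X$ be the matrix of inputs. The posterior is
$$
\pi(\mathbf W)\propto\exp\Big(-\frac p2\|\mathbf W\|_F^2+\sum_{i\ge1}\ell(y_i,\mathbf W^\top\mathbf x_i)\Big),
$$
and (6) holds with $a_j=b_j=1$. Put $\mathbf m^\kappa=(1-\kappa)\mathbf W\mathbf t+\kappa\bar{\mathbf v}$. The matrix with entries $\partial_jm_l^\kappa$ is
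$$
\mathbf B=(1-\kappa)\|\mathbf t\|^2\mathbf I+\frac\kappa p\sum_i\big(\mathbf t^\top\nabla^2\ell(y_i,\mathbf W^\top\mathbf x_i)\,\mathbf t\big)\,\mathbf x_i\mathbf x_i^\top,
$$
so $\|\mathbf B\|\le C(1+\|\mathbf X\|^2/p)$.

For a test function $\varphi(y,\mathbf x)\in[0,1]$, let $\Psi(\mathbf W,\mathbf m)=\sum_y\int\varphi\,q\,d\mathbf x$. Its derivatives up to order two grow at most polynomially in $\mathbf W$, and $\pi$ has Gaussian tails. Integration by parts gives
$$
\frac d{d\kappa}\mathbb E_\pi\Psi(\mathbf W,\mathbf m^\kappa)
=-\frac1p\,\mathbb E_\pi\sum_y\int\varphi\,\Big(\operatorname{tr}(\mathbf B\,\nabla^2_{\mathbf m}q)+\sum_j\partial_j\partial_{m_j}q\Big)\,d\mathbf x,
$$
where $\partial_j$ in the last term acts with $\mathbf m$ fixed. Direct calculation yields
$$
\frac{\nabla^2_{\mathbf m}q}{q}=(\boldsymbol\xi-\mathbf W\nabla\ell)(\boldsymbol\xi-\mathbf W\nabla\ell)^\top-\mathbf I+\mathbf W\,\nabla^2\ell\,\mathbf W^\top,
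$$
$$
\frac1q\sum_j\partial_j\partial_{m_j}q=(\mathbf t^\top\nabla\ell)\big(\|\boldsymbol\xi\|^2-p-\boldsymbol\xi^\top\mathbf W\nabla\ell\big)-\boldsymbol\xi^\top\mathbf W\,\nabla^2\ell\;\mathbf t .
$$
Under $q$,
$$
\mathbb E|\boldsymbol\xi^\top\mathbf B\boldsymbol\xi-\operatorname{tr}\mathbf B|\le\sqrt{2p}\,\|\mathbf B\|,\qquad\mathbb E\big|\|\boldsymbol\xi\|^2-p\big|\le\sqrt{2p}.
$$
Every other term has expected absolute value at most $C(1+\|\mathbf B\|)(1+\|\mathbf W\|_F^2)$. Uniformly in $\varphi$ and $\kappa$, the derivative is thus bounded by
$$
\frac Cp\big(1+\|\mathbf X\|^2/p\big)\big(\sqrt p+\mathbb E_\pi\|\mathbf W\|_F^2\big).
$$
Since $\mathbf X$ and $\mathbf W$ are independent, the average of this bound over $D'$ is $O(p^{-1/2})$. Integrating over $\kappa$ and using (a) proves (c). ∎

### A.3 Proof of Theorem 4.2

#### Lower bound

Work in the eigenbasis of $\boldsymbol\Sigma$ and divide the $j$th coordinate by $\sqrt{\sigma_j}$. This gives the weighted model (L) with standard Gaussian noise, $r=1$, $s=y$ and $\gamma_j=\rho/\sigma_j$. Denote the rescaled mean by $\tilde{\boldsymbol\mu}$.

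Let $a(\sigma)=\lambda/(\lambda+\rho+c\sigma)$ if $\tau<\tau_*$, and $a(\sigma)=1$ otherwise. Fix $\varepsilon\in(0,1)$. Use the weighted attack with $t=2$, selection probability $(1-\varepsilon)\theta$ and $a_j=(1-\varepsilon)a(\sigma_j)$. Here $J=4$. By (5) and (1), the trigger in the original coordinates satisfies
$$
\theta\|\mathbf v\|^2\to(1-\varepsilon)\frac{4\rho^2}{c}\int\frac{a(\sigma)^2}{\sigma}\,\nu(d\sigma)=(1-\varepsilon)\min(\tau,\tau_*)^2
$$
in probability. If $\tau=0$, the trigger is zero. With probability $1-o(1)$, therefore, $\|\mathbf v\|\le R$ and at most $k$ points are selected. Otherwise the attacker sets $\mathbf v=0$ and $D'=D$. This decision uses only private randomness, so the resulting attack is admissible.

Consider any learner with recall at least $\alpha$, written in the rescaled coordinates. Conditioning on $y_0=-1$ at most doubles the distance in the weighted form of Theorem 4.1(c). Hence the attack success is
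$$
\mathbb E\,\mathcal A\big(D,(2\mathbf a-\mathbf 1)\circ\tilde{\boldsymbol\mu}+\boldsymbol\xi_0\big)+o(1),
$$
while the recall is $\mathbb E\,\mathcal A(D,\tilde{\boldsymbol\mu}+\boldsymbol\xi_0)$. All error terms in this part are uniform in $\mathcal A$.

Given $D$, the $\tilde\mu_j$ are independent Gaussians with means $m_j$ and variances $(n+p/\gamma_j)^{-1}\le1/n$. The conditional laws of the two test inputs are thus within $\sqrt p/n$ of $\mathcal N((2\mathbf a-\mathbf 1)\circ\mathbf m,\mathbf I)$ and $\mathcal N(\mathbf m,\mathbf I)$. The $m_j$ are independent centred Gaussians with variance
$$
\frac{\gamma_j}{p}-\frac1{n+p/\gamma_j}=\frac{\rho^2}{p\,\sigma_j(\rho+\sigma_jp/n)}.
$$
So the distance $d=2\|(\mathbf 1-\mathbf a)\circ\mathbf m\|$ between the two centres converges in probability to $\Delta_\varepsilon$, where
$$
\Delta_\varepsilon^2=4\rho^2\int\frac{(1-(1-\varepsilon)a(\sigma))^2}{\sigma(\rho+c\sigma)}\,\nu(d\sigma).
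$$

By the Neyman–Pearson lemma, a test that accepts one of these Gaussians with probability $x$ accepts the other with probability at least $\Phi(\Phi^{-1}(x)-d)$. This function is increasing and convex in $x$, and 1-Lipschitz in $d$. Apply it given $D$, replace $d$ by $\Delta_\varepsilon$, and use Jensen's inequality. We obtain
$$
\liminf\eta_n(\alpha)\ge\Phi\big(\Phi^{-1}(\alpha)-\Delta_\varepsilon\big).
$$
Finally, $\Delta_\varepsilon\to\Delta(\tau)$ as $\varepsilon\to0$. This argument did not use $\theta\to0$.

#### Upper bound

For $\tau\ge\tau_*$, guessing attains the bound. Suppose $\tau<\tau_*$. Let $\mathbf H=h(\boldsymbol\Sigma)$, where
$$
h(\sigma)=\frac1{\sigma(\lambda+\rho+c\sigma)},\qquad Q_1=\int h^2\sigma\,d\nu,\qquad Q_2=\int h^2\sigma(\rho+c\sigma)\,d\nu.
$$
Then $\int h\,d\nu=\lambda Q_1+Q_2$. Equation (1) reads $\tau\sqrt{cQ_1}=2\rho\lambda Q_1$ and $\Delta(\tau)=2\rho\sqrt{Q_2}$.

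*The filter.* Put $\mathbf w_i'=y_i'\mathbf x_i'$. The learner chooses any set $T$ of size $n-k$ such that
$$
\Big\|\mathbf H\sum_{i\in S}\mathbf w_i'\Big\|\le B_n\quad\text{for all }S\subseteq T\text{ with }|S|\le k,
\tag{8}
$$
and forms $\hat{\boldsymbol\beta}$ as in (3). If no such set exists, it predicts $+1$.

Write $\operatorname{err}=\sqrt{\theta\log(e/\theta)}$. We may assume that $\operatorname{err}$ is below a small constant, since otherwise the claim holds with a large $C$. Condition on $\mathbf v$, which does not change the law of the clean data. Work on the event of Lemma A.3, with $\mathbf e$ parallel to $\mathbf H\mathbf v$. On this event any $n-k$ unaltered points satisfy (8). Also
$$
B_n/n=\sqrt\theta\,\big(\sqrt{cQ_1}+C_0\operatorname{err}+o(1)\big).
$$

Let $P$ be the set of altered points, and let $\boldsymbol\beta_0=\mathbf H\bar{\mathbf w}$, where $\bar{\mathbf w}$ is the average of the clean $\mathbf w_i$. Then
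$$
\hat{\boldsymbol\beta}-\boldsymbol\beta_0=\frac1n\mathbf H\sum_{i\in T\cap P}\mathbf w_i'-\frac1n\mathbf H\sum_{i\in P\cup T^c}\mathbf w_i .
\tag{9}
$$
The first term has norm at most $B_n/n$, by (8). The second sum splits into two clean sets of size at most $k$, so its norm is at most $2B_n/n$. Hence $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le C\sqrt\theta$.

By Cauchy–Schwarz and the second bound of Lemma A.3, the inner product of the second term of (9) with $\mathbf v$ has absolute value at most $CR\theta\sqrt{\log(e/\theta)}\le C\operatorname{err}$. Therefore
$$
|(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)^\top\mathbf v|\le\tau\sqrt{cQ_1}+C\operatorname{err}+o(1).
$$

Now $\bar{\mathbf w}-\boldsymbol\mu\sim\mathcal N(0,\boldsymbol\Sigma/n)$ is independent of $\boldsymbol\mu$. By Chebyshev's inequality,
$$
\boldsymbol\beta_0^\top\boldsymbol\mu\to\rho(\lambda Q_1+Q_2),\qquad\boldsymbol\beta_0^\top\boldsymbol\Sigma\boldsymbol\beta_0\to Q_2,\qquad\boldsymbol\beta_0^\top\mathbf v\to0
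\tag{10}
$$
in probability. The last limit holds uniformly in $\mathbf v$, because $\boldsymbol\beta_0^\top\mathbf v$ is centred with variance at most $CR^2/p\le C/k$.

Put $\boldsymbol\beta_1=\hat{\boldsymbol\beta}/(\hat{\boldsymbol\beta}^\top\boldsymbol\Sigma\hat{\boldsymbol\beta})^{1/2}$ and $b=\rho(\lambda Q_1+Q_2)/\sqrt{Q_2}$. With probability $1-o(1)$, uniformly over admissible attacks,
$$
|\boldsymbol\beta_1^\top\boldsymbol\mu-b|\le C_1\operatorname{err}+o(1),\qquad
|\boldsymbol\beta_1^\top\mathbf v|\le\frac{2\rho\lambda Q_1}{\sqrt{Q_2}}+C_1\operatorname{err}+o(1),
$$
for some constant $C_1$. Predict $+1$ when
$$
\boldsymbol\beta_1^\top\mathbf x\ge b-\Phi^{-1}(\alpha)-C_1\operatorname{err}-\varepsilon .
$$
The test noise contributes an independent standard Gaussian to this score. The recall is therefore at least $\alpha$ for large $n$, with or without poison. Since $2b-2\rho\lambda Q_1/\sqrt{Q_2}=\Delta(\tau)$, the attack success is at most
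$$
\Phi\big(\Phi^{-1}(\alpha)-\Delta(\tau)+3C_1\operatorname{err}+\varepsilon\big)+o(1).
$$
Letting $\varepsilon\to0$ proves both assertions. ∎

### A.4 Proof of Theorem 4.3

The lower bound is the Neyman–Pearson argument of Section A.3 with $\mathbf a=0$, which needs no poison.

For the upper bound, take $\mathbf H$ as above with $\lambda=0$. Let $M=(\sqrt n/k)^{1/2}\to\infty$, and let $\operatorname{clip}$ be the projection onto $[-M\sqrt p,M\sqrt p]$. Use the score
$$
F(\mathbf x)=\frac1n\sum_{i=1}^n\operatorname{clip}\big(\mathbf w_i'^{\top}\mathbf H\mathbf x\big).
$$
Altering $k$ points changes $F$ by at most $2kM\sqrt p/n\to0$. We may thus compute $F$ on the clean data.

Let $\mathbf x$ be $\mathbf x_0$ or $\mathbf x_0+\mathbf v$, and condition on $(\boldsymbol\mu,\mathbf x)$. The variables $\mathbf w_i^\top\mathbf H\mathbf x$ are i.i.d. $\mathcal N(m,s^2)$. Since $R=o(\sqrt p)$, we have $m=\boldsymbol\mu^\top\mathbf H\mathbf x=O_{\mathbb P}(1)$, and $s^2\le Cp$ with probability $1-o(1)$.

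The remainder $\varrho(z)=z-\operatorname{clip}(z)$ is odd, and its derivative is the indicator of $|z|>M\sqrt p$. For a standard Gaussian $Z$, it follows that
$$
\mathbb E\varrho(m+sZ)=\int_0^m\mathbb P(|x+sZ|>M\sqrt p)\,dx=o_{\mathbb P}(1),
$$
$$
\frac1n\mathbb E\varrho(m+sZ)^2\le\frac{\mathbb E(m+sZ)^4}{nM^2p}=o_{\mathbb P}(1).
$$
By Chebyshev's inequality, $F(\mathbf x)=\boldsymbol\beta_0^\top\mathbf x+o_{\mathbb P}(1)$. The limits (10) still hold because $R^2/p\to0$. Along any sequence of admissible attacks, the score given $y_0$ therefore converges in law to $\mathcal N(y_0\rho Q_2,Q_2)$, with or without the trigger. The separation of the two classes is $2\rho\sqrt{Q_2}=\Delta(0)$. Thresholding as in Section A.3 completes the proof. ∎

### A.5 Proof of Proposition 4.6

Given a centre $\mathbf m$, minimise
$$
\Big\|\sum_i\omega_i(\mathbf w_i'-\mathbf m)(\mathbf w_i'-\mathbf m)^\top\Big\|\quad\text{over }\boldsymbol\omega\in[0,1]^n\text{ with }\sum_i(1-\omega_i)\le k.
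$$
Let $N(\mathbf m)=n^{-1}\sum_i\omega_i\mathbf w_i'$ at a minimiser. The learner computes $\mathbf m_1=N(0)$ and $\hat{\boldsymbol\beta}=N(\mathbf m_1)$. All estimates below hold with probability $1-o(1)$.

Let $P$ be the altered set. Put $d_i=1$ on $P$ and $d_i=1-\omega_i$ elsewhere, so that $\sum_id_i\le2k$. Then
$$
N(\mathbf m)-\bar{\mathbf w}=\frac1n\sum_{i\in P}\omega_i\mathbf w_i'-\frac1n\sum_id_i\mathbf w_i .
\tag{11}
$$
The indicator of $P^c$ is feasible. The matrix with columns $\mathbf w_i-\bar{\mathbf w}$ is a standard Gaussian matrix times a projection. The optimal value is thus at most
$$
n\big(1+\sqrt c+\|\bar{\mathbf w}-\mathbf m\|+o(1)\big)^2.
\tag{12}
$$
For bounded $\mathbf m$, both $\sum_i\omega_i\mathbf w_i'\mathbf w_i'^\top$ and $\sum_i\mathbf w_i\mathbf w_i^\top$ have norm $O(n)$. By Cauchy–Schwarz, (11) then has norm $O(\sqrt\theta)$. Hence $\mathbf m_1$ and $\hat{\boldsymbol\beta}$ are both within $o(1)$ of $\bar{\mathbf w}$. In particular $\hat{\boldsymbol\beta}^\top\boldsymbol\mu\to\rho$ and $\|\hat{\boldsymbol\beta}\|^2\to\rho+c$.

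Consider the second program, and let $\mathbf e$ be a unit vector parallel to $\mathbf v$. Since $\mathbf e$ is independent of the clean data, $\mathbf e^\top\mathbf m_1=o(1)$ and $\sum_i(\mathbf e^\top\mathbf w_i)^2=n(1+o(1))$. The sum $\sum_id_i(\mathbf e^\top\mathbf w_i)^2$ is at most the sum of the $2k$ largest squares, which is $o(n)$ by Lemma A.3. The unaltered points therefore contribute $n(1-o(1))$ to the quadratic form in direction $\mathbf e$. Subtracting this from (12) gives
$$
\sum_{i\in P}\omega_i\big(\mathbf e^\top(\mathbf w_i'-\mathbf m_1)\big)^2\le n\big(c+2\sqrt c+o(1)\big).
$$
Apply Cauchy–Schwarz to both terms of (11), and use $\bar{\mathbf w}^\top\mathbf v=o(1)$. This yields
$$
|\hat{\boldsymbol\beta}^\top\mathbf v|\le\tau\sqrt{c+2\sqrt c}+o(1).
$$
Predicting $+1$ when $\hat{\boldsymbol\beta}^\top\mathbf x\ge\rho-\sqrt{\rho+c}\,\Phi^{-1}(\alpha)$ gives the claim. ∎

### A.6 Proof of Lemma A.1

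Let $L$ bound $|U''|$ and $|U'''|$. By Taylor's theorem,
$$
|\log\Lambda_a(x)-a\psi(x)|\le La^2/2.
\tag{13}
$$
Since $\mathbb E\Lambda_a(\xi)=1$, we get $\mathbb Ee^{a\psi(\xi)}\le e^{La^2/2}$. Next,
$$
1=\int f(x-a)\,da\ge f(x)\int e^{a\psi(x)-La^2/2}\,da\ge f(x)\sqrt{2\pi/L},
$$
so $f$ is bounded. The function $f''/f=\psi^2-U''$ has all moments under $f$. Both $f'$ and $f''$ are integrable, so $\int f''=0$. This proves (i).

For (ii), differentiation gives
$$
\partial_a^3\Lambda_a(x)=\big(U'^3-3U'U''+U'''\big)(x-a)\,\Lambda_a(x).
$$
By (13), (i) and the bound $|U'(x-a)|\le|\psi(x)|+L|a|$, this has $L^2(f)$ norm at most $Ce^{Ca^2}$. Hence
$$
\Lambda_a-1=a\psi+\frac{a^2}2\frac{f''}f+E_a,\qquad\|E_a\|_{L^2(f)}\le C|a|^3e^{Ca^2}.
$$
We have $\Gamma(a,b)-1=\mathbb E[(\Lambda_a-1)(\Lambda_b-1)]$. The cubic terms in this product vanish, since $\psi$ is odd while $f$ and $f''$ are even. Therefore
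$$
|\Gamma(a,b)-1-I_f\,ab|\le C(a^4+b^4)\,e^{C(a^2+b^2)}.
$$
For $\varepsilon$-sub-Gaussian $A,B$ and small $\varepsilon$, Hölder's inequality bounds the mean of the right side by $C\varepsilon^2$. The inequality $1+x\le e^x$ finishes the proof. ∎

### A.7 Proof of Lemma A.2

We may assume that $\delta$ is below a small constant. Let $\mathcal E=\{\sum_iu_i\le2\theta n\}$. By Chebyshev's inequality, $\mathbb P(\mathcal E^c)\le1/(\theta n)\le\delta^2$.

(i) Put $\zeta_i=g_i(u_i/\theta-1)$ and
$$
A_j(\mathbf u)=\mathbf V(\mathbf u/\theta)_j-\mathbf V(\mathbf 1)_j=\frac{b_j}p\sum_i\zeta_i\,\psi(\xi_{ij}).
$$
For fixed $\mathbf u\in\mathcal E$, we have $\|\boldsymbol\zeta\|^2\le Cn/\theta$. So $A_j(\mathbf u)$ is $\varepsilon$-sub-Gaussian with $\varepsilon=C/(\theta n)$. Note that $\varepsilon\le\varepsilon_0$ and $p\varepsilon^2\le C\delta^2$.

Let $\mathbb Q$ be the law of $(\Xi,\boldsymbol\xi_0+\mathbf V(\mathbf 1))$. For fixed $\mathbf u$, the law of $(\Xi,\boldsymbol\xi_0+\mathbf V(\mathbf u/\theta))$ has a density with respect to $\mathbb Q$. Evaluated at the point $(\Xi,\boldsymbol\xi_0+\mathbf V(\mathbf 1))$, this density is
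$$
L_{\mathbf u}=\prod_j\Lambda_{A_j(\mathbf u)}(\xi_{0j}).
$$
Different coordinates $j$ are independent. For $\mathbf u,\mathbf u'\in\mathcal E$, Lemma A.1 gives
$$
\mathbb E_{\mathbb Q}[L_{\mathbf u}L_{\mathbf u'}]=\prod_j\mathbb E\,\Gamma\big(A_j(\mathbf u),A_j(\mathbf u')\big)\le\exp\big(\kappa\,\boldsymbol\zeta^\top\boldsymbol\zeta'+C\delta^2\big),
\qquad\kappa=\frac{I_f^2\sum_jb_j^2}{p^2}\le\frac Cn.
$$

Now let $\mathbf u$ and $\mathbf u'$ be independent. The variables $\kappa\zeta_i\zeta_i'$ are independent and centred. They are bounded by $C/(\theta^2n)=C\delta^2\le1$, and have second moment at most $C/(\theta^2n^2)=C\delta^2/n$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$
\mathbb E\exp(\kappa\,\boldsymbol\zeta^\top\boldsymbol\zeta')\le e^{C\delta^2}.
$$
The truncated mixture $\bar L=\mathbb E_{\mathbf u}[\mathbf 1_{\mathcal E}L_{\mathbf u}]$ thus satisfies
$$
\mathbb E_{\mathbb Q}(\bar L-1)^2\le e^{C\delta^2}-2\,\mathbb P(\mathcal E)+1\le C\delta^2.
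$$
The total variation distance is at most $\mathbb E_{\mathbb Q}|\bar L-1|+\mathbb P(\mathcal E^c)\le C\delta$.

(ii) Fix $\mathbf u\in\mathcal E$. The coordinates $V_j$ of $\mathbf V(\mathbf u/\theta)$ are independent, centred and $\varepsilon$-sub-Gaussian. Let $V_j'$ be independent copies. The density of $\boldsymbol\xi_0+\mathbf V(\mathbf u/\theta)$ with respect to the law of $\boldsymbol\xi_0$ has second moment
$$
\prod_j\mathbb E\,\Gamma(V_j,V_j')\le e^{Cp\varepsilon^2}\le1+C\delta^2.
$$
Applying Cauchy–Schwarz and averaging over $\mathbf u$ gives (ii). ∎

### A.8 Proof of Lemma A.3

Write $\mathbf w_i=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf z_i$ with independent standard Gaussian $\mathbf z_i$. With probability $1-o(1)$, $\|\boldsymbol\mu\|\le2\sqrt\rho$. The contribution of $\boldsymbol\mu$ to either bound is then absorbed into $C_0$.

Fix $S$ with $|S|\le k$, and consider two functions of the $\mathbf z_i$.

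- $\|\mathbf H\boldsymbol\Sigma^{1/2}\sum_{i\in S}\mathbf z_i\|$ is $C\sqrt k$-Lipschitz and has mean at most $\sqrt{k\operatorname{tr}(\mathbf H^2\boldsymbol\Sigma)}$.
- $\big(\sum_{i\in S}(\mathbf e^\top\boldsymbol\Sigma^{1/2}\mathbf z_i)^2\big)^{1/2}$ is $C$-Lipschitz and has mean at most $C\sqrt k$.

Apply Gaussian concentration to each with $x=2\sqrt{k\log(e/\theta)}$. There are at most $(e/\theta)^k$ sets $S$, so the total failure probability is at most $2(e/\theta)^{-k}\le2/n$. ∎
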